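# The Primal-Dual Method of Partial Inverses for Almost Every Linear Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the primal-dual method of partial inverses minimizes $f+g\circ L$ in Euclidean spaces when the convex functions $f$ and $g$ are arbitrary and only the linear operator $L$ is typical. For almost every $L$ admitting a Kuhn–Tucker point with nonzero primal and dual parts, this point is unique, both objectives grow quadratically, and the error after $n$ iterations is $O\big(\exp(-c\sqrt{n/\log\log n})\big)$. For a suitable pair $(f,g)$, this rate is optimal for almost every $L$. Linear convergence is therefore not generic in general, but we show that it is for semialgebraic functions.

## 1 Introduction

Let $\mathcal K$ be a Euclidean space, let $V$ be a vector subspace of $\mathcal K$, and let $A\colon\mathcal K\to2^{\mathcal K}$ be maximally monotone. Exchanging the $V^\perp$-components of the pairs in the graph of $A$ produces Spingarn's partial inverse $A_V$, which is again maximally monotone [18]. Its zeros are the points $\boldsymbol x+\boldsymbol u$ with $\boldsymbol x\in V$, $\boldsymbol u\in V^\perp$, and $\boldsymbol u\in A\boldsymbol x$. Given $(\lambda_n)_{n\in\mathbb N}$ in $]0,2[$, the method of partial inverses seeks such a point by iterating
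$$z_{n+1}=z_n+\lambda_n(J_{A_V}z_n-z_n).\tag{1.1}$$
Alghamdi, Alotaibi, Combettes, and Shahzad [1] observed that (1.1) solves composite problems in duality when $V$ is the graph of a linear operator. We consider the variational case.

**Problem 1.1.** Let $\mathcal H$ and $\mathcal G$ be Euclidean spaces, let $f\in\Gamma_0(\mathcal H)$, let $g\in\Gamma_0(\mathcal G)$, and let $L\colon\mathcal H\to\mathcal G$ be linear. Find a Kuhn–Tucker point of the pair
$$\underset{x\in\mathcal H}{\text{minimize}}\ f(x)+g(Lx),\qquad \underset{v\in\mathcal G}{\text{minimize}}\ f^*(-L^*v)+g^*(v),\tag{1.2}$$
that is, a point $(x,v)$ such that $-L^*v\in\partial f(x)$ and $v\in\partial g(Lx)$.

In its error-free form, the algorithm of [1, Theorem 3.2] is
$$\left\lfloor\begin{array}{l}p_n=\operatorname{prox}_f(x_n-L^*v_n)\\ q_n=\operatorname{prox}_g(Lx_n+v_n)\\ \hat x_n=(\mathrm{Id}+L^*L)^{-1}(p_n+L^*q_n)\\ x_{n+1}=x_n+\lambda_n(\hat x_n-x_n)\\ v_{n+1}=v_n+\lambda_n(L\hat x_n-q_n).\end{array}\right.\tag{1.3}$$
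This is (1.1) with $A=\partial f\times\partial g$, $V=\operatorname{gra}L$, and $z_n=(x_n,Lx_n)+(-L^*v_n,v_n)$.

The operator $A$ does not depend on $L$. As $L$ varies, (1.3) runs through almost all the partial inverses of this one operator with respect to subspaces of dimension $\dim\mathcal H$. This suggests a question: *if nothing is assumed about $f$ and $g$, how fast is (1.3) for almost every $L$?* This is the situation of a prescribed model with a random measurement matrix. We show that, for constant relaxations and apart from the cases $x=0$ and $v=0$, which must be excluded, the answer is
$$\exp\Big(-c\sqrt{n/\log\log n}\Big).$$

Linear convergence of (1.1) and related methods is known under structural assumptions. These include strong monotonicity with Lipschitz continuity [13], piecewise linear-quadratic data [4], partial smoothness with nondegeneracy [11], and strict complementarity together with a facial condition [7]. Primal, dual, and Kuhn–Tucker error bounds are compared in [6, 10].

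Classical genericity results [8, 19] add a linear term to the objective and translate the constraints. For such perturbations, Mignot's differentiability theorem [15] and [16, Theorem 2] give linear convergence for almost every solvable instance, with arbitrary convex data. This argument does not answer our question. Replacing $L$ by $L+D$ perturbs the Kuhn–Tucker conditions by $(D^*v,-Dx)$, which is orthogonal to $(x,v)$, so one direction is always missing.

For generic $L$, uniqueness of the primal solution is known for the lasso [21] and for polyhedral norms [17]. It is also known for the generalized lasso when the data are generic too [2]. We are not aware of an earlier growth or rate theorem for arbitrary convex functions in which only $L$ is generic.

Section 2 shows that primal and dual quadratic growth force the inverse of $A_V$ to be nearly skew at every small scale. Section 3 proves that these growth conditions hold for almost every $L$ and that the skew part obeys a law of the iterated logarithm. Optimality is established in Section 4, and Section 5 collects some final comments.

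**Notation.** All spaces are real and finite-dimensional. $P_V$ is the projector onto $V$, $J_A=(\mathrm{Id}+A)^{-1}$, and $\Gamma_0(\mathcal K)$ is the class of proper lower semicontinuous convex functions on $\mathcal K$. The conjugate and the subdifferential of $F$ are $F^*$ and $\partial F$, and $\operatorname{prox}_F=J_{\partial F}$. We write $e\otimes d\colon x\mapsto\langle x,d\rangle e$ and
$$\sigma_n=\sum_{k<n}\lambda_k(2-\lambda_k).$$
"Almost every" refers to Lebesgue measure. Constants may depend on the functions and on $L$. Standard facts of convex analysis can be found in [5].

## 2 Partial inverses under quadratic growth

In this section, $F\in\Gamma_0(\mathcal K)$, $A=\partial F$, and $M=(A_V)^{-1}$. The letters $\xi,b$ denote vectors in $V$, and $\eta,a$ denote vectors in $V^\perp$. Thus
$$\xi+\eta\in M(a+b)\quad\Leftrightarrow\quad\eta+b\in\partial F(\xi+a).\tag{2.1}$$

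Let $\bar z=\bar{\boldsymbol x}+\bar{\boldsymbol u}$ be a zero of $A_V$. Then $\bar{\boldsymbol x}$ minimizes $F$ on $V$ and $\bar{\boldsymbol u}$ minimizes $F^*$ on $V^\perp$. We call $\bar z$ *regular* if there exists $c>0$ such that, for all small $\xi$ and $\eta$,
$$F(\bar{\boldsymbol x}+\xi)\ge F(\bar{\boldsymbol x})+c\|\xi\|^2\quad\text{and}\quad F^*(\bar{\boldsymbol u}+\eta)\ge F^*(\bar{\boldsymbol u})+c\|\eta\|^2.$$
A regular zero is the only zero of $A_V$. Set
$$G=F(\bar{\boldsymbol x}+\cdot)-F(\bar{\boldsymbol x})-\langle\cdot,\bar{\boldsymbol u}\rangle\quad\text{and}\quad\Phi(a,b)=\inf_{\xi\in V}\big(G(\xi+a)-\langle\xi,b\rangle\big).$$
The function $\Phi$ is convex in $a$ and concave in $b$. Since $G\ge0=G(0)$, we have $\Phi(0,b)\le0\le\Phi(a,0)$.

**Lemma 2.1.** *The following hold:*

(i) *Let $z=\bar z+\xi+\eta\in M(a+b)$. Then $\Phi(a,b)$ is finite and, for all $a'\in V^\perp$ and $b'\in V$,*
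$$\Phi(a',b)\ge\Phi(a,b)+\langle a'-a,\eta\rangle,\qquad\Phi(a,b')\le\Phi(a,b)-\langle\xi,b'-b\rangle.\tag{2.2}$$
*In particular, $\Phi(a,0)-\Phi(0,b)\le\langle z-\bar z,a+b\rangle$.*

(ii) *$\bar z$ is regular if and only if there exists $C_0>0$ such that $\Phi(a,0)\le C_0\|a\|^2$ and $-\Phi(0,b)\le C_0\|b\|^2$ for all small $a$ and $b$.*

*Proof.* (i): By (2.1), the hypothesis is equivalent to
$$(\forall\xi'\in V)(\forall a'\in V^\perp)\quad G(\xi'+a')-\langle\xi',b\rangle\ge G(\xi+a)-\langle\xi,b\rangle+\langle a'-a,\eta\rangle.\tag{2.3}$$
Hence $\xi$ attains the infimum defining $\Phi(a,b)$, and (2.2) follows. The last claim is obtained with $a'=b'=0$.

(ii): Let $\psi$ be convex with $\psi\ge0=\psi(0)$. If $\psi\le C_0\|\cdot\|^2$ near $0$, testing the supremum $\psi^*(y)$ at $y/(2C_0)$ gives $\psi^*(y)\ge\|y\|^2/(4C_0)$ near $0$.

Conversely, suppose that $\psi^*(y)\ge c\|y\|^2$ for $\|y\|\le\varepsilon$. By convexity, $\psi^*(y)\ge c\varepsilon\|y\|$ for $\|y\|\ge\varepsilon$. Hence $\psi^{**}\le\|\cdot\|^2/(4c)$ near $0$, and $\psi=\psi^{**}$ on the interior of $\operatorname{dom}\psi^{**}$.

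Apply this equivalence to $\Phi(\cdot,0)$ and $-\Phi(0,\cdot)$. Their conjugates are $F^*(\bar{\boldsymbol u}+\cdot)-F^*(\bar{\boldsymbol u})$ on $V^\perp$ and $F(\bar{\boldsymbol x}+\cdot)-F(\bar{\boldsymbol x})$ on $V$, respectively. ∎

A convex-concave function that vanishes on both axes is bilinear. The next theorem rests on a quantitative form of this fact.

**Theorem 2.2.** *Suppose that $\bar z$ is regular. Then there exist $r_0\in\,]0,1[$, $C\ge1$, and skew linear operators $(T_r)_{0<r\le r_0}$ on $\mathcal K$, mapping $V$ into $V^\perp$ and $V^\perp$ into $V$, such that the following hold:*

(i) *If $\|w\|\le r\le r_0$, then $Mw\neq\varnothing$ and $\|z-\bar z-T_rw\|\le Cr$ for every $z\in Mw$.*

(ii) *If $r/2\le s\le r\le r_0$, then $\|T_r-T_s\|\le3C$. Consequently, $\|T_r\|=O(\log(1/r))$.*

*Proof.* (i): Let $r$ be small and set $\varepsilon=4C_0r^2$. For $\|a\|\le2r$ and $\|b\|\le2r$, Lemma 2.1(ii) gives
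$$0\le\Phi(a,0)\le\varepsilon\quad\text{and}\quad-\varepsilon\le\Phi(0,b)\le0.$$
The first bound implies that $\Phi(\pm a,b)<+\infty$. The second bound and convexity then imply that $\Phi(a,b)$ is finite. Using concavity and then convexity,
$$\Phi(a,b)+\Phi(-a,b)\le4\varepsilon-\Phi(a,-b)-\Phi(-a,-b)\le6\varepsilon.$$

Let $\eta_b$ be a subgradient of $\Phi(\cdot,b)$ at $0$. The two numbers $\Phi(\pm a,b)\mp\langle a,\eta_b\rangle$ are at least $-\varepsilon$, and their sum is at most $6\varepsilon$. Therefore
$$|\Phi(a,b)-\langle a,\eta_b\rangle|\le7\varepsilon.$$
The same argument, applied to $(b,a)\mapsto-\Phi(a,b)$, provides vectors $\xi_a\in V$ such that $|\Phi(a,b)-\langle\xi_a,b\rangle|\le7\varepsilon$.

Let $(e_i)_{1\le i\le k}$ be an orthonormal basis of $V^\perp$ and define a linear operator by
$$B_rb=\frac1{2r}\sum_{i=1}^k\langle\xi_{2re_i},b\rangle e_i.$$
Comparing the two estimates at $a=2re_i$ gives $\|\eta_b-B_rb\|\le7\sqrt k\,\varepsilon/r$. Hence
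$$|\Phi(a,b)-\langle a,B_rb\rangle|\le\varepsilon',\quad\text{where }\varepsilon'=(7+14\sqrt k)\varepsilon.\tag{2.4}$$

Set $T_r(a+b)=B_rb-B_r^*a$ and let $\|a+b\|\le r$. If $\bar z+\xi+\eta\in M(a+b)$, we combine (2.2) and (2.4) for $\|a'-a\|\le r$ and $\|b'-b\|\le r$. This yields $\|\eta-B_rb\|\le2\varepsilon'/r$ and $\|\xi+B_r^*a\|\le2\varepsilon'/r$, which is the required estimate.

It remains to see that $M(a+b)\ne\varnothing$. Since $\Phi(a,\cdot)$ is bounded near $b$, the function $G(\cdot+a)-\langle\cdot,b\rangle$ is coercive on $V$, so it has a minimizer $\xi$. If $\eta$ is a subgradient of $\Phi(\cdot,b)$ at $a$, then (2.3) holds.

(ii): For $\|w\|=s$, (i) gives $\|(T_r-T_s)w\|\le C(r+s)\le3Cs$. ∎

A bound on $T_r$ becomes a rate by the usual analysis of the proximal point algorithm [12, 16].

**Corollary 2.3.** *Suppose that $\bar z$ is regular and that $\|T_r\|=O(\Lambda(\log(1/r)))$, where $\Lambda\colon[3,+\infty[\,\to\,]0,+\infty[$ is nondecreasing and $\Lambda(2s)=O(\Lambda(s))$. For every $R>0$, there exists $c>0$ with the following property. In (1.1), if $\|z_0-\bar z\|\le R$ and $z_n\ne\bar z$, then*
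$$s_n\Lambda(s_n)^2\ge c\,\sigma_n,\quad\text{where }s_n=3+\log\frac{R}{\|z_n-\bar z\|}.$$

*Proof.* Set $\delta_n=\|z_n-\bar z\|$ and $w_n=z_n-J_{A_V}z_n$. Since $z_n-w_n\in Mw_n$, monotonicity gives
$$\delta_{n+1}^2\le\delta_n^2-\lambda_n(2-\lambda_n)\|w_n\|^2.\tag{2.5}$$
Suppose that $\delta_n>0$, so that $r=\|w_n\|>0$. If $r$ is below a suitable threshold, Theorem 2.2 yields
$$\delta_n\le(\|T_r\|+C+1)r\le R\sqrt r.$$
Thus $\log(1/r)\le2s_n$, and the first inequality gives $r\ge c_1\delta_n/\Lambda(s_n)$ for a constant $c_1>0$. After decreasing $c_1$, this also holds above the threshold, because $\delta_n\le R$.

Now (2.5) implies that $s_{n+1}-s_n\ge c_1^2\lambda_n(2-\lambda_n)/(2\Lambda(s_n)^2)$. We conclude by summing, since $(s_n)$ is nondecreasing. ∎

## 3 Convergence rate for almost every linear operator

Let $\mathcal K=\mathcal H\oplus\mathcal G$ and fix $F\in\Gamma_0(\mathcal K)$, which need not be separable. For a linear operator $L\colon\mathcal H\to\mathcal G$, we use the notation of Section 2 with $V=\operatorname{gra}L$, so that $V^\perp=\{(-L^*v,v)\mid v\in\mathcal G\}$. Define
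$$Z(L)=\{(x,v)\mid(-L^*v,v)\in\partial F(x,Lx)\},$$
$$\Omega=\{L\mid Z(L)\text{ contains a point }(x,v)\text{ with }x\ne0\text{ and }v\ne0\}.$$
The linear bijection $(x,v)\mapsto(x,Lx)+(-L^*v,v)$ maps $Z(L)$ onto the set of zeros of $A_V$. Hence $Z(L)$ is closed and convex. The graph of $Z$ is closed as well. We call $L$ *regular* if $A_V$ has a regular zero.

We shall compare $L$ with its rank-one perturbations $L'=L+t\,e\otimes d$. Set $\tilde d=P_V(d,0)$ and $\tilde e=P_{V^\perp}(0,e)$. These formulas define isomorphisms from $\mathcal H$ onto $V$ and from $\mathcal G$ onto $V^\perp$.

Let $(x,v)\in Z(L)$ correspond to the zero $\bar z=\bar{\boldsymbol x}+\bar{\boldsymbol u}$, and let $(x',v')\in Z(L')$. Put
$$\boldsymbol x'=(x',L'x'),\qquad\boldsymbol u'=(-L'^*v',v'),\qquad z'=P_V\boldsymbol x'+P_{V^\perp}\boldsymbol u'.$$
By (2.1),
$$z'\in M(a+b),\quad\text{where }a=P_{V^\perp}\boldsymbol x'=t\langle x',d\rangle\tilde e\ \text{ and }\ b=P_V\boldsymbol u'=-t\langle v',e\rangle\tilde d.\tag{3.1}$$
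Since $\bar{\boldsymbol x}\perp\bar{\boldsymbol u}$ and $\boldsymbol x'\perp\boldsymbol u'$, we also have
$$0\le\langle z'-\bar z,a+b\rangle=\langle\boldsymbol x'-\bar{\boldsymbol x},\boldsymbol u'-\bar{\boldsymbol u}\rangle=t\big(\langle x,d\rangle\langle v',e\rangle-\langle x',d\rangle\langle v,e\rangle\big).\tag{3.2}$$
Where $\langle x,d\rangle>0$, this says that the ratio $\langle v,e\rangle/\langle x,d\rangle$ is nondecreasing along the direction $e\otimes d$. This monotonicity takes the place of Mignot's theorem.

**Lemma 3.1.** *Almost every $L\in\Omega$ is regular.*

*Proof.* Cover $(\mathcal H\smallsetminus\{0\})\times(\mathcal G\smallsetminus\{0\})$ by countably many compact sets $U$, each of which comes with bases $(d_j)$ of $\mathcal H$ and $(e_i)$ of $\mathcal G$ such that $\langle x,d_j\rangle\ge1$ and $\langle v,e_i\rangle\ge1$ for all $(x,v)\in U$. It is enough to treat one of the closed sets
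$$E=\{L\mid Z(L)\cap U\ne\varnothing\}.$$

Fix $d=d_j$ and $e=e_i$, and set $D=e\otimes d$. We claim that almost every $L\in E$ has the following two properties.

(a) There exists an integer $m\ge1$ such that the quantity (3.2) is at most $mt^2$ whenever $|t|<1/m$, $(x,v)\in Z(L)\cap U$, and $(x',v')\in Z(L+tD)\cap U$.

(b) For every small $r>0$, each of the intervals $[r,2r]$ and $[-2r,-r]$ contains a point $t$ such that $L+tD\in E$.

For fixed $m$, the condition in (a) fails on the projection of a $\sigma$-compact set. For fixed $r$, the condition in (b) is closed. Thus (a) and (b) define Borel sets, and Fubini's theorem lets us work on a line $\{L_0+sD\mid s\in\mathbb R\}$.

On this line, (b) holds at every density point of $E$. Next, consider the pairs $(s,\varrho)$ with $\varrho=\langle v,e\rangle/\langle x,d\rangle$ and $(x,v)\in Z(L_0+sD)\cap U$. For two such pairs, (3.2) equals
$$\langle x,d\rangle\langle x',d\rangle(s'-s)(\varrho'-\varrho).$$
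The ratios are bounded, so there is a nondecreasing function $\psi\colon\mathbb R\to\mathbb R$ such that $\psi(s-)\le\varrho\le\psi(s+)$ for every pair. Property (a) holds wherever $\psi$ is differentiable. This proves the claim.

Now let $L\in E$ satisfy (a) and (b) for all $i$ and $j$, with a common $m$, and fix $(x,v)\in Z(L)\cap U$. Let $r$ be small. By (3.1) and Lemma 2.1(i), for every $i$, the inequality $\Phi(\alpha\tilde e_i,0)\le4mr^2$ holds for some $\alpha\ge r$ and for some $\alpha\le-r$. By convexity, $\Phi(\cdot,0)\le4mr^2$ on the convex hull of the points $\pm r\tilde e_i$. This hull contains a ball of $V^\perp$ centered at $0$ with radius proportional to $r$.

Likewise, $-\Phi(0,\cdot)\le4mr^2$ on the convex hull of the points $\pm r\tilde d_j$. Lemma 2.1(ii) completes the proof. ∎

The operators $T_r$ can be recovered from difference quotients of the primal solution with respect to $L$.

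**Lemma 3.2.** *Let $L$ be regular, with $Z(L)=\{(\bar x,\bar v)\}$, and let $d\in\mathcal H$ and $e\in\mathcal G$. Then $Z(L+t\,e\otimes d)\ne\varnothing$ for small $t$. Choose any point $(x(t),v(t))$ in this set. If $Q$ is the difference quotient of $x(\cdot)$ over an interval of length $r$ containing $0$, then, uniformly as $r\downarrow0$,*
$$(Q,LQ)=\langle\bar x,d\rangle\,T_r\tilde e+O(1).\tag{3.3}$$

*Proof.* Set $L'=L+t\,e\otimes d$. For small $t$, there is a linear operator $\Delta_t\colon V\to V^\perp$ of norm $O(|t|)$ such that
$$\operatorname{gra}L'=\{\xi+\Delta_t\xi\mid\xi\in V\},\qquad(\operatorname{gra}L')^\perp=\{\eta-\Delta_t^*\eta\mid\eta\in V^\perp\}.$$
Set $W_t(\xi+\eta)=\Delta_t\xi-\Delta_t^*\eta$. By (2.1), the linear bijection $(x',v')\mapsto z'$ maps $Z(L')$ onto the set of fixed points of $M\circ W_t$. This set is therefore convex.

The map $M\circ W_t$ has closed graph. By Theorem 2.2, for small $t$, it sends each point of the closed ball of center $\bar z$ and radius $1$ to a nonempty closed convex subset of the concentric ball of radius $1/2$. Kakutani's theorem provides a fixed point in the smaller ball. There is none at a distance in $]1/2,1]$ from $\bar z$, so, by convexity, all fixed points lie in the smaller ball.

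Thus, for $|t|\le r$, the points $x'$ are bounded and $a+b=W_tz'=O(r)$ in (3.1). Theorem 2.2(i) and (ii) give $z'-\bar z=T_r(a+b)+O(r)$. Projecting onto $V$ and using $P_V\boldsymbol x'=(x',Lx')+O(r)$, we obtain
$$\big(x'-\bar x,L(x'-\bar x)\big)=t\langle x',d\rangle T_r\tilde e+O(r).$$
In particular, $x'-\bar x=O(r\log(1/r))$. Replacing $x'$ by $\bar x$ on the right-hand side therefore costs $O(r^2\log^2(1/r))=O(r)$. Subtracting the resulting expansions at the two ends of the interval gives (3.3). ∎

The next lemma is a pointwise version of the martingale argument for Makarov's law of the iterated logarithm [3, 14].

**Lemma 3.3.** *Let $h\colon\mathbb R\to\mathbb R$ be any function, and let $Q_k(t)$ be its difference quotient over the interval $[j2^{-k},(j+1)2^{-k}[$, $j\in\mathbb Z$, that contains $t$. Then, for almost every $t$,*
$$\sup_k|Q_{k+1}(t)-Q_k(t)|<+\infty\quad\Rightarrow\quad Q_k(t)=O\big(\sqrt{k\log\log k}\big).\tag{3.4}$$

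*Proof.* We work on an interval $[j,j+1[$. The function $Y_k=Q_k-Q_{k-1}$ takes opposite constant values on the two halves of each dyadic interval of length $2^{1-k}$. Hence, for every integer $N\ge1$, the sums $\Sigma_k=\sum_{i=1}^kY_i1_{\{|Y_i|\le N\}}$ form a martingale with increments bounded by $N$. By the maximal Azuma–Hoeffding inequality, the set on which
$$\max_{k\le2^i}|\Sigma_k|\ge2N\sqrt{2^i\log i}$$
has measure at most $2/i^2$. The Borel–Cantelli lemma gives $\Sigma_k=O(\sqrt{k\log\log k})$ almost everywhere. Finally, $\Sigma_k=Q_k-Q_0$ wherever $\sup_i|Y_i|\le N$. ∎

We can now state the main result.

**Theorem 3.4.** *Let $F\in\Gamma_0(\mathcal H\oplus\mathcal G)$. For almost every $L\in\Omega$, the following hold with $A=\partial F$ and $V=\operatorname{gra}L$:*

(i) *$A_V$ has a unique zero $\bar z$, and it is regular.*

(ii) *As $r=\|w\|\downarrow0$, uniformly over all $z$ such that $w\in A_Vz$,*
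$$\|z-\bar z\|=O\Big(r\sqrt{\log(1/r)\,\log\log\log(1/r)}\Big).$$

(iii) *For every $R>0$, there exist $C,c>0$ such that, for every $(\lambda_n)$ in $]0,2[$ and every $z_0$ with $\|z_0-\bar z\|\le R$, the iterates (1.1) satisfy*
$$\|z_n-\bar z\|\le C\exp\bigg(-c\sqrt{\frac{\sigma_n}{\log\log\sigma_n}}\bigg)\quad\text{whenever }\sigma_n\ge3.$$

(iv) *If $F$ is semialgebraic, the bounds in (ii) and (iii) can be replaced by $O(r)$ and $C\exp(-c\sigma_n)$.*

*Proof.* (i): This is Lemma 3.1.

(ii)&(iii): Let $\chi(L)$ be the first component of the element of minimal norm of $Z(L)$, with $\chi(L)=0$ if $Z(L)=\varnothing$. Since $Z$ has closed graph, $\chi$ is a Borel map. Fix orthonormal bases $(d_j)$ and $(e_i)$, and write $L=\sum_{i,j}L_{ij}\,e_i\otimes d_j$. Let $Q^{ij}_k(L)$ be the dyadic difference quotients of $\chi$ in the variable $L_{ij}$. By Lemma 3.3 and Fubini's theorem, for almost every $L$, the implication (3.4) holds for every coordinate of every sequence $(Q_k^{ij}(L))_k$.

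Let $L\in\Omega$ be regular and have this property. Choose $j$ such that $\langle\bar x,d_j\rangle\ne0$. By (3.3) and Theorem 2.2(ii), the sequences $(Q^{ij}_k(L))_k$ have bounded increments. They are therefore $O(\sqrt{k\log\log k})$, and (3.3) gives the same bound for $T_{2^{-k}}\tilde e_i$.

The vectors $\tilde e_i$ span $V^\perp$, and $T_r$ has the same norm as its restriction to $V^\perp$. Using Theorem 2.2(ii) again, we get
$$\|T_r\|=O\big(\Lambda(\log(1/r))\big),\quad\text{where }\Lambda(s)=\sqrt{s\log\log s}.$$
Theorem 2.2(i) now yields (ii). Corollary 2.3 yields $s_n^2\log\log s_n\ge c\sigma_n$. Hence either $s_n\ge\sigma_n$ or $s_n^2\ge c\sigma_n/\log\log\sigma_n$, which proves (iii).

(iv): By the Tarski–Seidenberg theorem, $\chi$ is semialgebraic, hence differentiable almost everywhere. At a point of differentiability the quotients $Q_k^{ij}(L)$ are bounded, so the preceding argument applies with $\Lambda=1$. ∎

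Graphs of linear operators form a chart of full measure in the Grassmannian. Theorem 3.4 therefore also covers Spingarn's original method for almost every subspace of a given dimension. For the composite problem, it reads as follows.

**Corollary 3.5.** *Fix $f$ and $g$ in Problem 1.1. For almost every $L$ admitting a Kuhn–Tucker point $(\bar x,\bar v)$ with $\bar x\ne0$ and $\bar v\ne0$, this point is unique and the objectives in (1.2) grow quadratically near $\bar x$ and $\bar v$. Moreover, if $\sigma_n\to+\infty$, the iterates (1.3) satisfy*
$$\|x_n-\bar x\|+\|v_n-\bar v\|=O\Big(\exp\big(-c\sqrt{\sigma_n/\log\log\sigma_n}\big)\Big)$$
*for some $c>0$. If $f$ and $g$ are semialgebraic, the error is $O(\exp(-c\sigma_n))$.*

*Proof.* Apply Theorem 3.4 to $F(x,y)=f(x)+g(y)$, and note that $\|x_n-\bar x\|^2+\|v_n-\bar v\|^2\le\|z_n-\bar z\|^2$. ∎

**Remark 3.6.** Let $f$ be any norm, and let $g\colon\mathcal G\to\mathbb R$ be convex and bounded below. Primal solutions then exist, and each is part of a Kuhn–Tucker point $(x,v)$. If $x\ne0$, then $0\notin\partial f(x)$, so $v\ne0$. Thus, for almost every $L$, the primal solution is unique, and either it is $0$ or Corollary 3.5 applies. In contrast with [17, 21], no polyhedrality is needed, but our null set may depend on the data contained in $g$.

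**Remark 3.7.** Neither the restriction to $\Omega$ nor the restriction to subdifferentials can be removed. Consider the following examples, with any $L\ne0$.

- Take $\mathcal H=\mathcal G=\mathbb R$, $f=0$, and $g=(\cdot-1)^4$. Here $\bar v=0$. The dual problem gives an example with $\bar x=0$.
- Take $\mathcal H=\mathbb R$, $\mathcal G=\mathbb R^2$, and $A(x,y)=((x-1)^3,By)$, where $B$ is the rotation by $\pi/2$. Here $L^*BL=0$, $\bar x=1$, and $\bar v=BL\bar x\ne0$.

In both cases, evaluating $A$ at $(\bar x+s,L(\bar x+s))$ for small $s>0$ gives $w\in A_Vz$ with $s\le\|z-\bar z\|=O(s)$ and $\|w\|=O(s^3)$. Start (1.1) at $z+w$ with $\lambda_n\equiv1$. The step lengths are nonincreasing, so $\|z_n-\bar z\|\ge s-n\|w\|$. Taking $s$ to be a small multiple of $1/\sqrt n$ shows that the worst error over the unit ball around $\bar z$ is at least $c/\sqrt n$.

## 4 Optimality of the rate

We construct a convex function for which $T_r$ follows a random walk. The starting point is a function in the Zygmund class due to Kahane [9].

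For $t\in\mathbb R$ and $k\ge1$, let $X_k(t)=1$ if $\lfloor4^kt\rfloor\equiv1$ or $2\pmod4$, and let $X_k(t)=-1$ otherwise. Set
$$S_k=X_1+\dots+X_k,\qquad S_0=0,\qquad h(t)=\sum_{k\ge1}\int_0^tX_k.$$
On each interval $[j,j+1[$, the $X_k$ are independent symmetric signs. The $k$th term of $h$ is bounded by $4^{-k}$ and vanishes on $4^{1-k}\mathbb Z$. Hence $h$ is continuous, $|h|\le1/3$, and $S_k(t)$ is the difference quotient of $h$ over the $4$-adic interval of length $4^{-k}$ containing $t$.

**Lemma 4.1.** *Set $\alpha(t)=e^{h(t)-21t}$, $\beta(t)=e^{h(t)+21t}$, and*
$$g\colon(y_1,y_2)\mapsto\sup_{t\in\mathbb R}\bigg(\int_0^te^{2h}+\beta(t)(y_2-ty_1)\bigg).\tag{4.1}$$
*Then $g\in\Gamma_0(\mathbb R^2)$ and $\beta(t)(-t,1)\in\partial g\big(\alpha(t)(1,t)\big)$ for every $t\in\mathbb R$.*

*Proof.* We first show that, for $t\in\mathbb R$ and $r>0$,
$$\bigg|\log\bigg(\frac1r\int_t^{t+r}e^{2h}\bigg)-h(t)-h(t+r)\bigg|\le21r.\tag{4.2}$$
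This is clear if $r>1$, so let $4^{-k-1}<r\le4^{-k}$ with $k\ge0$.

The values of $S_k$ on adjacent $4$-adic intervals of length $4^{-k}$ differ by at most $2$. This is immediate if they have the same parent. Otherwise $X_k=-1$ on both, and the claim follows by induction. Consequently, on $[t,t+r]$, the affine function $\ell(s)=h(t)+S_k(t)(s-t)$ satisfies
$$|h-\ell|\le2r+\tfrac23\,4^{-k}\le5r.$$
Replacing $h$ by $\ell$ changes the expression in (4.2) by at most $20r$. The new expression is $\log(\sinh y/y)$, where $y=S_k(t)r$, with value $0$ if $y=0$. It lies between $0$ and $y^2/6\le k^24^{-k}r/6\le r$. This proves (4.2).

Considering $s>t$ and $s<t$ separately, we deduce from (4.2) that
$$\int_t^se^{2h}\ge(s-t)e^{h(s)+h(t)-21(s-t)}=(s-t)\alpha(s)\beta(t).$$
Thus, at the point $\alpha(s)(1,s)$, the supremum in (4.1) is attained for $t=s$. Both assertions follow. ∎

Next we show that a large skew part slows down the iteration. In dimension three, $T_r$ has a kernel, and we must check that the orbit does not escape along it.

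**Lemma 4.2.** *In Theorem 2.2, suppose that $\dim\mathcal K\in\{2,3\}$, and take $\lambda_n\equiv1$ in (1.1). There exist $c,\rho_0,N_0>0$ with the following property. Let $0<\rho\le\rho_0$ and $N\ge N_0$ be such that $\|T_r\|\ge N$ for every $r\in[\rho^4,\rho]$. Then*
$$\|z_n-\bar z\|\ge\rho^2\quad\text{for every }n\le cN^2\log(1/\rho)\tag{4.3}$$
*holds for some $z_0$ with $\|z_0-\bar z\|\le1$. If $\dim\mathcal K=2$, it holds for every $z_0$ such that $\|z_0-z_1\|>\rho$.*

*Proof.* Set $y_n=z_n-\bar z$, $\delta_n=\|y_n\|$, and $w_n=y_n-y_{n+1}$. Then $z_{n+1}\in Mw_n$ and $\delta_n\downarrow0$. Firm nonexpansiveness of the resolvent gives
$$\|w_{n+1}\|^2+\|w_{n+1}-w_n\|^2\le\|w_n\|^2.\tag{4.4}$$
After increasing the constant $C$ of Theorem 2.2 by $1$, we have
$$\|y_n-T_rw_n\|\le Cr\quad\text{whenever }\|w_n\|\le r\le r_0.\tag{4.5}$$
Choose $\rho_0\le r_0$ such that $(\|T_r\|+C)r\le\sqrt r$ for $r\le\rho_0$. Since $T_r$ is skew, (4.5) implies that
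$$\|w_n\|\le\rho_0\quad\Rightarrow\quad\delta_n^2\le\|w_n\|\ \text{ and }\ \delta_{n+1}^2\ge\delta_n^2-2C\|w_n\|^2.\tag{4.6}$$
Fix an integer $m\ge8C$ and $\theta\in[1/2,1[$ such that $m(1-\theta^2)\le1/16$. Below, $N_0$ is taken large in terms of $C$, $m$, and $\theta$.

*Step 1.* We claim that, if $r=\|w_n\|\in\,]0,r_0]$, then
$$\|w_{n+m}\|\ge\theta r\quad\Rightarrow\quad\delta_n\ge(\|T_r\|/2-C)r.\tag{4.7}$$
By (4.5), it suffices to show that $\|T_rw_n\|\ge\|T_r\|r/2$. This is automatic in dimension two.

In dimension three, let $e$ be a unit vector in $\ker T_r$. The range of $T_r$ lies in $e^\perp$, and on that plane $T_r$ is $\|T_r\|$ times an isometry. By (4.4) and (4.5), $|\langle y_j,e\rangle|\le Cr$ for $j\ge n$. Hence
$$\bigg|\sum_{j=n}^{n+m-1}\langle w_j,e\rangle\bigg|\le2Cr.$$
For the indices in this sum, (4.4) also gives $\|w_j-w_n\|^2\le m(1-\theta^2)r^2\le r^2/16$. Therefore $|\langle w_n,e\rangle|\le2Cr/m+r/4\le r/2$, and (4.7) follows.

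*Step 2.* We prove (4.3) under the assumption that
$$\|w_0\|\le\rho\quad\text{and}\quad\delta_0\ge N\rho/8.\tag{4.8}$$
Let $n_*$ be the first index such that $\delta_{n_*}<\rho^2$. By (4.4) and (4.6), $\|w_n\|\in[\rho^4,\rho]$ for $n<n_*$.

We show by induction that $\delta_n\ge N\|w_n\|/8$ for all multiples $n$ of $m$ below $n_*$. This holds for $n=0$. Suppose that it holds for $n$, and note that $\delta_{n+m}\ge\delta_n-m\|w_n\|$. If $\|w_{n+m}\|<\theta\|w_n\|$, then
$$\delta_{n+m}\ge(N/8-m)\|w_n\|\ge\theta N\|w_n\|/8\ge N\|w_{n+m}\|/8.$$
Otherwise, (4.7) gives
$$\delta_{n+m}\ge(N/2-C-m)\|w_n\|\ge N\|w_{n+m}\|/8.$$
This completes the induction.

Since $N/8-m\ge N/16$, it follows that $\delta_n\ge N\|w_n\|/16$ for every $n<n_*$. By (4.6), $\delta_{n+1}^2\ge(1-512C/N^2)\delta_n^2$ for these indices. Thus
$$\rho^2>\delta_{n_*}\ge\rho\exp(-512Cn_*/N^2),$$
which gives (4.3) with $c=1/(512C)$.

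*Step 3.* Choose $w$ with $\|w\|=\rho$ and $\|T_\rho w\|=\|T_\rho\|\rho$. Take $z\in Mw$ and set $z_0=z+w$. Then $w_0=w$ and $(N-C)\rho\le\delta_0\le1$, so (4.8) holds. This proves the first assertion.

Now suppose that $\dim\mathcal K=2$ and $\|w_0\|>\rho$. Let $n\ge1$ be the first index such that $\|w_n\|\le\rho$. Choose $w$ of norm $\rho$ such that $T_\rho w$ is a positive multiple of $w_{n-1}$, and take $z\in Mw$. Monotonicity and Theorem 2.2(i) give
$$0\le\langle z_n-z,w_{n-1}-w\rangle\le\big(2\delta_n-(N-C)\rho\big)\|w_{n-1}\|+C\rho^2.$$
Hence $\delta_n\ge(N-2C)\rho/2\ge N\rho/8$, and Step 2 applies to the orbit started at $z_n$. Since $(\delta_j)$ is nonincreasing, (4.3) holds for the original orbit as well. ∎

**Theorem 4.3.** *Let $g$ be the function (4.1) and take $\lambda_n\equiv1$. Then the following hold:*

(i) *Let $\mathcal H=\mathcal G=\mathbb R$ and $F=g$. Every $L$ lies in $\Omega$. For almost every $L$, there exists $C>0$ such that, for every $z_0\ne\bar z$,*
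$$\|z_n-\bar z\|\ge\exp\Big(-C\sqrt{n/\log\log n}\Big)\quad\text{for infinitely many }n.$$

(ii) *In Problem 1.1, let $\mathcal H=\mathbb R$, $\mathcal G=\mathbb R^2$, and $f=0$. Almost every $L$ lies in $\Omega$ and admits $C>0$ such that the algorithm (1.3) satisfies*
$$\sup_{\|z_0-\bar z\|\le1}\|z_n-\bar z\|\ge\exp\Big(-C\sqrt{n/\log\log n}\Big)\quad\text{for infinitely many }n.$$

*In both cases, for almost every $L$, the symbol $O$ in Theorem 3.4(ii) cannot be replaced by $o$.*

*Proof.* In case (i), identify $L$ with a number $t$. Lemma 4.1 gives $(\alpha(t),\beta(t))\in Z(L)$. In case (ii), write $Lx=(\ell_1x,\ell_2x)$, assume that $\ell_1\ne0$, and set $t=\ell_2/\ell_1$. Then
$$\big(\alpha(t)/\ell_1,\ \beta(t)(-t,1)\big)\in Z(L).$$
In both cases $L\in\Omega$, and by Lemma 3.1 we may assume that $L$ is regular.

Apply Lemma 3.2 with $d=1$, taking $e=1$ in case (i) and $e=(0,\ell_1)$ in case (ii). This perturbation translates the parameter $t$. The difference quotient of $\alpha$ over the $4$-adic interval of length $4^{-k}$ containing $t$ is $(\alpha(t)+o(1))(S_k(t)-21)$. Hence there exist $c_1,C_1>0$ such that, for large $k$,
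$$\|T_{4^{-k}}\|\ge c_1|S_k(t)|-C_1.\tag{4.9}$$

Interpolate $k\mapsto S_k(t)$ linearly. Strassen's theorem [20] states that, for almost every $t$, the uniform cluster points of the functions $s\mapsto S_{js}(t)/\sqrt{2j\log\log j}$ on $[0,1]$, as $j\to+\infty$, are exactly the absolutely continuous functions $\varphi$ with $\varphi(0)=0$ and $\int_0^1\varphi'^2\le1$. Taking $\varphi(s)=s$ and $K=\lfloor j/4\rfloor$, we obtain infinitely many integers $K$ such that
$$S_k(t)\ge\tfrac16\sqrt{K\log\log K}\quad\text{for }K\le k\le4K.$$

For large such $K$, (4.9) and Theorem 2.2(ii) show that Lemma 4.2 applies with
$$\rho=4^{-K}\quad\text{and}\quad N=c_2\sqrt{K\log\log K},$$
where $c_2>0$ does not depend on $K$. In case (i), any fixed $z_0\ne\bar z$ satisfies $\|z_0-z_1\|>\rho$ once $K$ is large.

In both cases, (4.3) gives the lower bound $16^{-K}$ at the index $n=\lfloor c_3K^2\log\log K\rfloor$, for a constant $c_3>0$. Since $K=O(\sqrt{n/\log\log n})$, this proves (i) and (ii).

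Finally, for these $K$, Theorem 2.2(i) provides $z\in Mw$ with $\|w\|=\rho$ and $\|z-\bar z\|\ge N\rho/2$. This proves the last assertion. ∎

## 5 Concluding remarks

For almost every $L\in\Omega$, both objectives in (1.2) grow quadratically, so the proximal point algorithm applied to either of them converges linearly [16]. The slower rate of (1.3) comes from the coupling of the two problems. The iterates rotate around the solution, and in the planar example of Section 4 the number of steps spent at each scale is governed by the square of a random walk.

The results also apply to the multi-term minimization problems of [1] when the operators $L_1,\dots,L_m$ are jointly generic, since these are instances of Problem 1.1. They are confined to finite dimensions and exact proximal steps, and they give no bound on the constants in terms of $L$. For the composite algorithm, our lower bound concerns the worst starting point in a ball, which is the quantity controlled by Theorem 3.4(iii). We have proved slowness of every nonstationary orbit only for Spingarn's method in the plane.

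## References

[1] M. A. Alghamdi, A. Alotaibi, P. L. Combettes, and N. Shahzad, A primal-dual method of partial inverses for composite inclusions, *Optim. Lett.* 8 (2014).

[2] A. Ali and R. J. Tibshirani, The generalized lasso problem and uniqueness, arXiv:1805.07682.

[3] J. M. Anderson and L. D. Pitt, Probabilistic behaviour of functions in the Zygmund spaces $\Lambda^*$ and $\lambda^*$, *Proc. London Math. Soc.* 59 (1989).

[4] T. Aspelmeier, C. Charitha, and D. R. Luke, Local linear convergence of the ADMM/Douglas–Rachford algorithms without strong convexity and application to statistical imaging, arXiv:1508.04468.

[5] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[6] Y. Cui, D. Sun, and K.-C. Toh, On the R-superlinear convergence of the KKT residues generated by the augmented Lagrangian method for convex composite conic programming, arXiv:1706.08800.

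[7] L. Ding, H. Lu, and J. Yang, On the local linear convergence of operator splitting methods for conic programming, arXiv:2608.16054.

[8] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, Generic minimizing behavior in semi-algebraic optimization, arXiv:1504.07694.

[9] J.-P. Kahane, Trois notes sur les ensembles parfaits linéaires, *Enseign. Math.* 15 (1969).

[10] J. Li and Q. Li, Primal-dual error bounds and KKT metric subregularity in convex composite optimization, arXiv:2610.08587.

[11] J. Liang, J. Fadili, and G. Peyré, Local linear convergence analysis of primal-dual splitting methods, arXiv:1705.01926.

[12] F. J. Luque, Asymptotic convergence analysis of the proximal point algorithm, *SIAM J. Control Optim.* 22 (1984).

[13] P. Mahey, S. Oualibouch, and Pham Dinh Tao, Proximal decomposition on the graph of a maximal monotone operator, *SIAM J. Optim.* 5 (1995).

[14] N. G. Makarov, On the distortion of boundary sets under conformal mappings, *Proc. London Math. Soc.* 51 (1985).

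[15] F. Mignot, Contrôle dans les inéquations variationelles elliptiques, *J. Funct. Anal.* 22 (1976).

[16] R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.* 14 (1976).

[17] U. Schneider and P. Tardivel, The geometry of uniqueness, sparsity and clustering in penalized estimation, *J. Mach. Learn. Res.* 23 (2022).

[18] J. E. Spingarn, Partial inverse of a monotone operator, *Appl. Math. Optim.* 10 (1983).

[19] J. E. Spingarn and R. T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, *Math. Oper. Res.* 4 (1979).

[20] V. Strassen, An invariance principle for the law of the iterated logarithm, *Z. Wahrsch. Verw. Gebiete* 3 (1964).

[21] R. J. Tibshirani, The lasso problem and uniqueness, *Electron. J. Stat.* 7 (2013).
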